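# How far can the Hessian track the gradients? Sharp stepsizes and radii for second-order control variates

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG2 builds its control variates from Hessians. Close to the optimum, its rate on generalized linear models is that of batch gradient descent. We determine how close is close enough. For the one-epoch guarantee of the projected, averaged iteration, the known radius is the geometric mean $\sqrt{D_1D_2}$ of two natural lengths. We first show that the true radius has order $D_1+D_1^{1/4}D_2^{3/4}$, and that the option of soft-thresholding the Hessians enlarges it to $D_1+D_2$. We then show that no method using full passes and uniformly sampled components, queried inside the constraint set, keeps this rate on a ball of larger order, even if it knows the features. Both sharpness statements require the minimal curvature of the losses and the ratio $L/L_{\max}$ to be below a universal constant. Finally, we find the number of passes needed on larger balls, up to logarithms, when the sample size, dimension and condition number are large enough.

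## 1 Introduction

Fitting a generalized linear model means computing
$$\theta^*=\arg\min_\theta F(\theta),\qquad F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\varphi_i(x_i^\top\theta).$$
Here $F$ is $\mu$-strongly convex and $L$-smooth, and $\|x_i\|\le R$. Each $\varphi_i''$ takes values in $[\alpha,1]$ and is $\beta$-Lipschitz. We work within distance $D$ of $\theta^*$.

SVRG (Johnson and Zhang, 2013) reduces the error by a constant factor with one full pass and $O(R^2/\mu)$ stochastic steps. The constant $L_{\max}=R^2$ can be far larger than $L$.

SVRG2 (Gower, Le Roux and Bach, 2018) adds a Hessian term to the control variate. It needs only $O(L/\mu)$ steps when $4\beta^2R^4D^2\le\alpha L$. This is the condition used in that paper's appendix; its main text displays a different power of $R$. It reads $D\le\frac12\sqrt{D_1D_2}$, where
$$D_1=\frac{\alpha}{\beta R},\qquad D_2=\frac{L}{\beta R^3}.$$
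Far from the optimum, the same paper uses a stepsize of order $\alpha/R^2$, smaller than that of SVRG by a factor $\alpha$.

We ask how far these two guarantees can be improved. Our contributions are the following.

- In Section 3 we find, up to constants, the largest stepsize at which an epoch of SVRG2 is guaranteed to contract. The resulting radius is $D_1+D_1^{1/4}D_2^{3/4}$, and the factor $\alpha$ in the global stepsize cannot be removed from this guarantee.
- We also show in Section 3 that a deliberately inexact Hessian reaches radius $D_2$, and never needs a stepsize of smaller order than SVRG does.
- In Section 4 we prove that the radius $D_1+D_2$ is optimal among all randomized methods that use full passes and uniform samples inside the constraint set. Beyond it, we give upper and lower bounds on the number of passes that match up to logarithms in the range stated there.

The closest work is recent. Tsedenov and Kovalev (2026) obtain the complexity $\tilde\Theta(N+N^{6/7}\epsilon^{-2/7})$ for sums with mean-square Lipschitz Hessians, under a span assumption. Zhang, Chen, Li and Zhang (2026) improve $N^{6/7}$ to $N^{5/7}$ for convex components with individually Lipschitz Hessians, using a second-order self-bounding inequality. With restarts, their Newton-type method already costs $\tilde O(N+L/\mu)$ at radius $D_2$. Their lower bound concerns zero-respecting methods, and its hard function has $\alpha=0$. Neither paper determines the dependence on $\alpha$ or the limits of the SVRG2 iteration.

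## 2 Control variates

We use the assumptions of Gower et al., with the convexity of $\Theta$ and the two-sided bound on $\varphi_i'''$ made explicit.

- The set $\Theta$ is compact and convex, contains $\theta^*$, and lies in the ball of center $\theta^*$ and radius $D$. Moreover $\nabla F(\theta^*)=0$.
- On $\Theta$ we have $\mu I\preceq\nabla^2F\preceq LI$.
- We have $\|x_i\|\le R$. On the interval $x_i^\top\Theta$, the function $\varphi_i''$ is $\beta$-Lipschitz with values in $[\alpha,1]$, where $\alpha>0$.

Write $\delta(\theta)=F(\theta)-F(\theta^*)$, and measure the radius by the dimensionless number
$$b=\beta RD.$$
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

Given a snapshot $\bar\theta\in\Theta$ and scalars $h_i$, define the control variates
$$z_i(\theta)=\nabla f_i(\bar\theta)+h_i\,x_ix_i^\top(\theta-\bar\theta).$$
An *epoch* starts at $\theta_0=\bar\theta$, draws independent uniform indices $i_t$, and computes
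$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\gamma\Big[\nabla f_{i_t}(\theta_t)-z_{i_t}(\theta_t)+\frac1N\sum_jz_j(\theta_t)\Big]\Big),\qquad \theta^+=\frac1T\sum_{t<T}\theta_t.$$
This is the iteration analyzed by Gower et al. Taking $h_i=0$ gives SVRG. We compare two other choices:
$$\textit{exact: }\ h_i=\varphi_i''(x_i^\top\bar\theta),\qquad\qquad \textit{shrunk: }\ h_i=\big(\varphi_i''(x_i^\top\bar\theta)-2b\big)_+ .$$
The first is SVRG2. The second has the same cost per step but requires knowledge of $b$. It tracks only the curvature that is certain to persist on all of $\Theta$, so the untracked part of each $f_i$ remains convex.

## 3 Tracking with exact and shrunk Hessians

All proofs are in the Appendix. Set
$$\Lambda=R^2\min\big\{b^{4/3}\alpha^{-1/3},\ \alpha^{-1}\big\}.$$

**Proposition 1.** *Let $\gamma\le1/(2L)$ and $T\ge8/(\gamma\mu)$. Then $\mathbf E\,\delta(\theta^+)\le\frac34\delta(\bar\theta)$ for every $\bar\theta\in\Theta$ in each of the following cases:*

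*(a) the Hessians are exact and $b\le\alpha/16$;*

*(b) the Hessians are exact and $\gamma\le1/(800\Lambda)$;*

*(c) the Hessians are shrunk and $\gamma\le1/(32R^2\min\{b,1\})$.*

The exponent $4/3$ in case (b) cannot be improved.

**Proposition 2.** *There is a universal $C$ with the following property. Suppose that $\min\{b,1\}\ge C\alpha$ and $\gamma\ge C/\Lambda$, and let $L>0$ be arbitrary. Then, for some $N$ and $\mu$, there are a problem in dimension at most two, with $\Theta$ a ball centered at $\theta^*$, and a snapshot $\bar\theta\ne\theta^*$ such that exact Hessians give*
$$\mathbf E\,\delta(\theta^+)\ge\tfrac32\,\delta(\bar\theta)\qquad\text{for all sufficiently large }T.$$

Since $\mu$ is only a lower bound on the curvature, this also rules out any guarantee for epochs of length proportional to $1/(\gamma\mu)$.

In the main example, the snapshot is very close to $\theta^*$ but sits where one loss is strongly curved. The iterates leave that region, and the outdated curvature then injects multiplicative noise. Two one-sided losses turn this noise into a steady drift away from $\theta^*$. Plain SVRG contracts on this example with the same stepsize.

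The table gives the order of $1/\gamma$ that each result allows.

| | $b\le\alpha/16$ | $\min\{b,1\}\ge C\alpha$ |
|---|---|---|
| Argument of Gower et al. | $L+R^2b^2/\alpha$ | $L+R^2\min\{b^2,1\}/\alpha$ |
| Exact Hessians | $L$ | $L+R^2\min\{b^{4/3}\alpha^{-1/3},\alpha^{-1}\}$ |
| Better of exact and shrunk | $L$ | $L+R^2\min\{b,1\}$ |

## 4 Limits of tracking methods

We now allow arbitrary computation and memory. A *method* is a randomized rule that knows $\Theta$, all constants and all features $x_i$, but not the functions $\varphi_i$. At each step it chooses a point of $\Theta$ and makes one of two queries.

- A *snapshot* returns the value, gradient and Hessian of every $f_i$ at that point.
- A *sample* draws a fresh uniform index $i$, and returns $i$ with the same information for $f_i$ alone.

The method finally outputs a point $\hat\theta\in\Theta$. If it uses at most $K$ snapshots and $S$ samples, whatever the answers, we say that it makes $K+S/N$ *passes*. This model contains the epochs of Section 2, also with any of the diagonal or low-rank approximations of Gower et al. It allows momentum and reconditioning as well. Set
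$$a=\alpha+N\mu/R^2.$$

**Proposition 3.** *There is a universal $C$ with the following property. Let $n\ge C$ be an integer such that*
$$Can^{7/2}\le b,\qquad Can^2\le\min\{1,NL/R^2\},\qquad Cn^6\le N.$$
*For every method making at most $n/(C\log^2n)$ passes, there is a problem with these constants, in dimension $O(n^6)$ and with $0\in\Theta$, on which $\delta(\hat\theta)\ge\frac12\delta(0)$ with probability at least $\frac12$.*

Taking $n$ constant shows that the second term in the last row of the table is optimal.

**Corollary 4.** *There is a universal $C$ with the following property. Suppose that $\min\{b,1\}\ge C\alpha$ and $\min\{L,R^2\min\{b,1\}\}\ge C\mu$. Suppose that a method uses one snapshot and $T$ samples, with $T$ independent of $N$. If it reduces the expected error by a factor $3/4$ from every starting point in $\Theta$ on every problem, then*
$$T\ge\frac{R^2\min\{b,1\}}{C\mu}.$$

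The polynomial growth in Proposition 3 is attained by combining shrunk Hessians with reconditioning and acceleration.

**Proposition 5.** *Let $n=\lceil\min\{(b/a)^{2/7},a^{-1/2}\}\rceil$ and $0<\epsilon<1$. There is a method that reaches $\delta(\hat\theta)\le\epsilon R^2D^2$ with probability at least $9/10$, in $n\cdot\mathrm{polylog}\big(2nR^2/(\mu\epsilon)\big)$ passes.*

With this $n$, suppose that $N\ge n^6$ and $NL\ge an^2R^2$, and leave the dimension unrestricted. Up to logarithms, the optimal number of passes is then
$$1+\min\left\{\Big(\frac{\beta R^3D}{\alpha R^2+N\mu}\Big)^{2/7},\ \Big(\frac{R^2}{\alpha R^2+N\mu}\Big)^{1/2}\right\}.$$

## 5 Discussion

**The radius of the batch rate.** Let $\alpha$ and $L/R^2$ be below a small universal constant, and take $\gamma=1/(4L)$. By Propositions 1 and 2, the one-epoch guarantee of SVRG2 holds up to a radius of order $D_1+D_1^{1/4}D_2^{3/4}$ and fails beyond it. By Proposition 1 and Corollary 4, the best radius, uniformly in $N$ and $\mu$, for any method with one snapshot and $O(L/\mu)$ samples per epoch has order $D_1+D_2$. When $L\asymp R^2/d\le\alpha R^2$, as for nearly isotropic features, both radii exceed the known one by a factor of order $\sqrt{\alpha d}$.

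**An abrupt transition.** Suppose that $L\ll\alpha R^2$ and $\alpha$ is small. As $D$ grows from $D_1/16$ to $CD_1$, the guaranteed stepsize falls from order $1/L$ to order $1/(\alpha R^2)$. Below this threshold, large errors of the control variate are rare and the projection clips them. An argument based on the variance alone does not capture this.

**Comparison with reconditioning.** Within radius $D_1$, each $\varphi_i''$ varies by a bounded factor, which is the usual condition in the analysis of Newton's method (Bach, 2010). Tracking therefore keeps the batch rate on a ball of larger order only when $L\gg\alpha R^2$.

**Choice of the index.** Proposition 3 depends on the access model. Our hard features have at most two nonzero coordinates. If components and query points can be chosen freely, the cutting-plane method of Dong et al. (2022) solves such problems with $\tilde O(N)$ queries.

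## 6 Conclusion

We have located the largest ball on which Hessian tracking gives the batch rate, both for an epoch of SVRG2 and for all methods in the model of Section 4. The two radii differ: in the worst case over one epoch, the exact Hessian is not the best curvature to track.

Proposition 2 concerns a single epoch from an unfavorable snapshot, which is the form of the guarantee of Gower et al. It does not show that SVRG2 diverges over many epochs. We leave open whether the exponent $4/3$ persists in that setting.

## A Proofs

Replace $\theta$ by $\beta R\theta$, $x_i$ by $x_i/R$, and $\varphi_i(t)$ by $\beta^2\varphi_i(t/\beta)$. This divides $L,\mu,\Lambda$ by $R^2$, multiplies $\gamma$ by $R^2$, and preserves $\alpha,a,b$. We may therefore assume throughout that $R=\beta=1$ and $D=b$. Then
$$\Lambda=\omega^2/\alpha,\qquad\text{where }\ \omega=\min\{1,(\alpha b^2)^{1/3}\}.$$

### A.1 Proof of Proposition 1

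The bracket in the update equals $\nabla F(\theta)+\xi$, where
$$\xi=\rho_ix_i-\frac1N\sum_j\rho_jx_j,\qquad \rho_i=\varphi_i'(x_i^\top\theta)-\varphi_i'(x_i^\top\bar\theta)-h_i\,x_i^\top(\theta-\bar\theta).$$
Thus $\mathbf E\,\xi=0$, $\ \mathbf E\|\xi\|^2\le\mathbf E\,\rho_i^2$ and $\mathbf E\|\xi\|\le2\,\mathbf E|\rho_i|$.

**A sufficient condition.** We claim that it suffices to prove, for all $\theta\in\Theta$,
$$\min\big\{\gamma\,\mathbf E\|\xi\|^2,\ 2b\,\mathbf E\|\xi\|\big\}\le\tfrac12\big(\delta(\theta)+\delta(\bar\theta)\big).\tag{1}$$
The first alternative is the usual SVRG argument, and the second uses the projection.

Let $u=\theta_t-\gamma\nabla F(\theta_t)-\theta^*$. Since $\nabla F(\theta_t)=H(\theta_t-\theta^*)$ for an averaged Hessian $0\preceq H\preceq LI$, we have
$$\|u\|^2\le\|\theta_t-\theta^*\|^2-\gamma(2-\gamma L)\nabla F(\theta_t)^\top(\theta_t-\theta^*)\le\|\theta_t-\theta^*\|^2-\tfrac32\gamma\,\delta(\theta_t).$$
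The projection gives $\|\theta_{t+1}-\theta^*\|^2\le\min\{b^2,\|u-\gamma\xi\|^2\}$. The conditional mean of the right side is at most $\|u\|^2+\gamma^2\mathbf E\|\xi\|^2$. It is also at most $\|u\|^2+2b\gamma\,\mathbf E\|\xi\|$, because $s\mapsto\min\{b^2,s^2\}$ is $2b$-Lipschitz. Hence (1) implies
$$\mathbf E\big[\|\theta_{t+1}-\theta^*\|^2\mid\theta_t\big]\le\|\theta_t-\theta^*\|^2-\gamma\,\delta(\theta_t)+\tfrac\gamma2\,\delta(\bar\theta).$$
Sum over $t$, and use convexity and $\|\bar\theta-\theta^*\|^2\le2\delta(\bar\theta)/\mu$. This gives
$$\mathbf E\,\delta(\theta^+)\le\Big(\frac2{\gamma\mu T}+\frac12\Big)\delta(\bar\theta)\le\frac34\,\delta(\bar\theta).$$

**Reduction to one variable.** Fix $i$, drop the index, and translate so that $x^\top\theta^*=0$. Put $t=x^\top\theta$ and $\bar t=x^\top\bar\theta$, which lie in $I=x^\top\Theta\subset[-b,b]$. Define
$$B(s)=\int_0^s(s-v)\varphi''(v)\,dv\ \ge\ \tfrac\alpha2s^2,\qquad \mathcal B=B(t)+B(\bar t).$$
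Since $\nabla F(\theta^*)=0$, the average of $\mathcal B$ over $i$ is $\delta(\theta)+\delta(\bar\theta)$.

**Case (a).** We have $|\rho|\le\frac12(t-\bar t)^2\le2\mathcal B/\alpha$. Therefore $2b\,\mathbf E\|\xi\|\le(8b/\alpha)(\delta(\theta)+\delta(\bar\theta))$, which gives (1).

**Case (c).** Let $h$ be the shrunk curvature, and set $g(s)=\varphi'(s)-\varphi'(0)-hs$. On $I$ we have $0\le g'\le m:=\min\{1,4b\}$. Consequently
$$g(s)^2=2\int_0^sgg'\le2m\int_0^sg\le2mB(s).$$
Since $\rho=g(t)-g(\bar t)$ in this case, condition (1) follows from
$$\big(g(t)-g(\bar t)\big)^2\le4m\,\mathcal B.\tag{2}$$

**Case (b).** By (a) we may assume $b\ge\alpha/16$, which gives $m\le12\Lambda$. With the same $g$, we now have $\rho=g(t)-g(\bar t)-\eta(t-\bar t)$, where $\eta=\min\{\varphi''(\bar t),2b\}$. We claim that
$$\eta^2(t-\bar t)^2\le128\,\Lambda\,\mathcal B.\tag{3}$$
If $\eta\le\omega$, this follows from $(t-\bar t)^2\le4\mathcal B/\alpha$. Otherwise $\omega<1$, so $\Lambda=b^2/\omega\ge b^2/\eta\ge b/2$. There are two subcases.

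- Suppose that $|\bar t|\ge\eta/2$. Within distance $\eta/2$ of $\bar t$ we have $\varphi''\ge\eta/2$, so $B(\bar t)\ge\eta^3/16$. Hence $\eta^2(t-\bar t)^2\le4\eta^2b^2\le64\Lambda B(\bar t)$.
- Suppose that $|\bar t|<\eta/2$. Then $\varphi''\ge\eta/4$ on $I\cap[-\eta/4,\eta/4]$. For $s\in I$, put $k=|s|\eta/(4b)\le\min\{|s|,\eta/4\}$. Then
$$B(s)\ge\frac\eta4\int_0^k(|s|-v)\,dv\ge\frac{\eta^2s^2}{32b}.$$
Hence $\eta^2(t-\bar t)^2\le64b\,\mathcal B\le128\Lambda\mathcal B$.

This proves (3). Together with (2) it gives $\rho^2\le2(48+128)\Lambda\mathcal B=352\Lambda\mathcal B$, and (1) follows. ∎

### A.2 Proof of Proposition 2

We give one example for $\gamma\alpha\ge64$ and one for $\gamma\alpha\le c_0$, where $c_0$ is a small universal constant. These suffice. For intermediate values, use the second example with features of norm at most $\sqrt{c_0/64}$. After renormalization we have $\gamma\alpha\le c_0$, while $b$ and $\gamma\Lambda$ have changed by universal factors.

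In both examples, all unspecified components have $x_i=0$, and $N$ is large enough that $F$ is $L$-smooth.

**Large stepsizes: $\gamma\alpha\ge64$.** Let $\ell=6\alpha$, $\Theta=[-2\ell,2\ell]$, $x_1=1$ and $N\ge27$. Define
$$\varphi_1''(t)=\alpha+(\ell-|t|)_+,\qquad\varphi_1(0)=\varphi_1'(0)=0.$$
This is admissible when $12\alpha\le\min\{b,1\}$, and $\theta^*=0$. Take $\bar\theta=\ell$.

If the sampled index is not $1$, the gradient estimate is $\alpha(\theta+3\ell)/N\ge\alpha\ell/N$. After $m=\lceil4N/(\gamma\alpha)\rceil$ consecutive such steps, the iterate equals $-2\ell$. For $t\ge m$ we therefore have $\mathbf P(\theta_t\ne-2\ell)\le m/N\le1/10$, and so $\mathbf E\,\theta_t\le-1.6\,\ell$.

For large $T$ this gives $\mathbf E\,\theta^+\le-\frac32\ell$. As $\delta$ is even, convex and zero at $0$, we conclude that $\mathbf E\,\delta(\theta^+)\ge\delta(\frac32\ell)\ge\frac32\delta(\bar\theta)$.

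**Small stepsizes: the construction.** Let $A$ be a large universal constant, fixed below, and set
$$\varepsilon=\sqrt{A\gamma\alpha},\qquad\ell=\varepsilon/\gamma,\qquad\sigma=A\varepsilon\ell.$$
Then $\gamma\ell=\varepsilon$, $\gamma\sigma=A\varepsilon^2$ and $\gamma\alpha=\varepsilon^2/A$. After $A$, we choose $c_0$ so that $A^2\varepsilon$ is small, and we take $N\ge1/\varepsilon$. The constants $c$, $C$ and $O(\cdot)$ in the drift estimate below do not depend on $A$.

We have $\ell^2=A\omega^2/(\gamma\Lambda)$, and $\omega\le\min\{b,1\}$ because $\alpha\le b$. The constant in the proposition is chosen last, so $\ell/\omega$ is as small as we wish.

Write $\theta=(w,y)\in\mathbb R^2$. Put $\bar\theta=(5\ell,\ell)$ and $\theta^*=2\bar\theta$, and let $\Theta$ be the ball of radius $b$ about $\theta^*$. Take
$$x_1=\frac{(1,-10)}{\sqrt{101}},\qquad x_2=\frac{(-1,3)}{\sqrt{10}},\qquad x_3=(0,1).$$
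Let $x_4,x_5,x_6$ be unit vectors orthogonal to $x_1,x_2,x_3$ respectively, so that $\sum_ix_ix_i^\top=3I$. Define
$$f_i(\theta)=\tfrac\alpha2\big(x_i^\top(\theta-\theta^*)\big)^2+\psi_i(x_i^\top\theta),$$
where the $\psi_i$ are the following twice differentiable functions:

- $\psi_1=\psi_2$ vanishes for $t\le0$ and has second derivative $\min\{t_+,\sigma\}$;
- $\psi_3$ vanishes for $t\ge2\ell$ and has second derivative $\min\{(2\ell-t)_+,\ell\}$;
- $\psi_i=0$ for $i\ge4$.

All curvatures are $1$-Lipschitz and lie in $[\alpha,2\ell]\subset[\alpha,1]$. The products $x_1^\top\theta$ and $x_2^\top\theta$ are negative at $\bar\theta$ and at $\theta^*$. Hence $\theta^*$ is the minimizer, $F$ is $(3\alpha/N)$-strongly convex, and
$$N\delta(\bar\theta)=39\alpha\ell^2+\ell^3/6\le\ell^3.\tag{4}$$
Estimate (2) holds here with $h=0$ and $m=2\ell$. Since $\gamma\ell=\varepsilon$ is small, plain SVRG contracts on this problem.

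**The increments.** The linearization of $\psi_3'$ at the snapshot is $\ell(y-\frac32\ell)$. For $y\ge\ell$, let
$$q(y)=\ell\big(y-\tfrac32\ell\big)-\psi_3'(y)=\int_\ell^y\min\{v-\ell,\ell\}\,dv.$$
Then $0\le q(y)\le\ell y$, and $q(y)\ge\ell y/12$ when $y\ge\frac32\ell$.

If index $i$ is drawn, the increment before projection is $\Delta=\Delta_0+\Delta_i$, where
$$\Delta_0=-\frac\gamma N\Big[3\alpha(\theta-\theta^*)+\ell\big(y-\tfrac32\ell\big)x_3\Big],\qquad
\Delta_i=\begin{cases}-\gamma\psi_i'(x_i^\top\theta)\,x_i,&i=1,2,\\ \gamma q(y)\,x_3,&i=3,\\ 0,&i\ge4.\end{cases}$$
On the quadrant $Q=\{w\ge5\ell,\ y\ge\ell\}$ these satisfy
$$\|\Delta_0\|\le C\varepsilon\|\theta\|/N,\qquad\|\Delta_1\|,\|\Delta_2\|\le A\varepsilon^2\|\theta\|,\qquad\|\Delta_3\|\le\varepsilon\|\theta\|.\tag{5}$$

The iterates never leave $Q$, for the following reasons.

- The term $\Delta_0$ moves $w$ a small fraction of the way to $10\ell$, and $y$ a small fraction of the way to a point of $[\frac32\ell,2\ell]$.
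- The term $\Delta_1$ can decrease only $w$. It does so only if $w>10y\ge10\ell$, and by at most $A\varepsilon^2w$.
- The term $\Delta_2$ can decrease only $y$. It does so only if $y>w/3\ge\frac53\ell$, and by at most $A\varepsilon^2y$.
- The term $\Delta_3$ decreases neither coordinate, and the projection moves points toward $\theta^*\in Q$.

**An outward drift.** We use a logarithmic Lyapunov function, as is classical for multiplicative noise (Khasminskii, 2012). Let
$$G(\theta)=\|\theta\|+8w+y,\qquad W=\log G.$$
On $Q$ we have $\|\theta\|\le G\le10\|\theta\|$. For $j=1,2,3$, the derivatives of $W$ of order $j$ are $O(\|\theta\|^{-j})$. Taylor's formula and (5), with $N\ge1/\varepsilon$ and $A^2\varepsilon\le1$, give
$$N\,\mathbf E\big[W(\theta+\Delta)-W(\theta)\big]=-\frac\gamma G\sum_{i=1}^3\psi_i'(x_i^\top\theta)\,x_i^\top\nabla G+\frac{\gamma^2q(y)^2}{2}\,\partial_y^2W+O(\varepsilon^2/A).\tag{6}$$

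Since $\nabla G\in[8,9]\times[1,2]$, we have $x_1^\top\nabla G\le-c$, $\ x_2^\top\nabla G\le-c$ and $x_3^\top\nabla G\ge1$. Also $\psi_1',\psi_2'\ge0\ge\psi_3'$. Thus all three first-order terms in (6) are nonnegative.

The second-order term in (6) is always at least $-C\varepsilon^2$. When $y\le w/2$ it is nonnegative, because
$$G^2\,\partial_y^2W=\frac{G}{\|\theta\|}\cdot\frac{w^2}{\|\theta\|^2}-(\partial_yG)^2\ge8\cdot\frac45-4\ge2.$$

We now distinguish three regions of $Q$.

1. Suppose that $y/w\notin[\frac1{20},\frac12]$. For $i=1$ or $i=2$ we have $x_i^\top\theta\ge c\|\theta\|\ge\sigma$, so $\psi_i'\ge c\sigma\|\theta\|$. The corresponding first-order term is at least $cA\varepsilon^2$.
2. Suppose that $y/w\in[\frac1{20},\frac12]$ and $y\ge\frac32\ell$. Then $q(y)\ge c\ell\|\theta\|$, so the second-order term is at least $c\varepsilon^2$.
3. Suppose that $y/w\in[\frac1{20},\frac12]$ and $y<\frac32\ell$. Then $G\le C\ell$ and $-\psi_3'(y)\ge\ell^2/8$, so the third first-order term is at least $c\varepsilon$.

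For $A$ large enough, it follows that
$$\mathbf E\big[W(\theta+\Delta)-W(\theta)\big]\ge c\,\varepsilon^2/N\qquad\text{throughout }Q.\tag{7}$$

**From drift to error.** Fix a smooth nondecreasing function $\Phi$ that is the identity on $(-\infty,-2]$ and constant on $[-1,\infty)$. Put $V=\Phi(W-\log b)$, which is bounded on $Q$.

When the projection acts, both its input and its output have norm at least $b-\|\theta^*\|\ge b/2$. The projection therefore never changes $V$. By (7), the drift of $V$ is at least $c\varepsilon^2/N$ where $G\le e^{-3}b$. Everywhere else it is at least $-C\varepsilon^2/N$, by (7) and the bound $\mathbf E[(W(\theta+\Delta)-W(\theta))^2]\le C\varepsilon^2/N$. Summing these drifts gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbf P\big(G(\theta_t)>e^{-3}b\big)\ge c.$$

On $Q$ we have $w+y\ge G/10$. For large $T$, the two coordinates of $\theta^+$ therefore have expected sum at least $cb$. Those of $\theta^*$ have sum $12\ell$, which is much smaller. Strong convexity now yields
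$$N\,\mathbf E\,\delta(\theta^+)\ge c\,\alpha b^2\ge c\,\omega^3.$$
Since $\ell/\omega$ is small, comparison with (4) finishes the proof. ∎

### A.3 Proof of Proposition 3

Chains with flat zones are a standard tool (Woodworth and Srebro, 2016). The exponent $2/7$ goes back to Arjevani, Shamir and Shiff (2019). The slowing of a chain by random sampling appears in Arjevani et al. (2023) and Zhang et al. (2026). Here the features are public, so we hide the chain among the paths of a known graph.

**The problem.** Let $r=\lceil\log_2(2000n^5)\rceil$. The graph has levels $0,\dots,n$, each a copy of $\{0,1\}^r$. The word $s_1\cdots s_r$ is joined to the words $s_2\cdots s_r0$ and $s_2\cdots s_r1$ of the next level. There are $d=O(n^6)$ vertices and at most $2d$ edges, and all degrees are at most four.

From a fixed vertex $v_0$ of level $0$, draw a uniformly random path $v_0,\dots,v_n$. Given $v_0,\dots,v_j$, each $v_k$ with $k\ge j+r$ is uniform on its level.

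Set $\ell=12an^2$ and $g=\ell^2/4$. Let $\psi$ vanish for $t\le\ell$ and satisfy $\psi''(t)=\min\{(t-\ell)_+,\ell\}$. The vector $\theta$ has one coordinate per vertex, and the components are as follows.

- Each vertex $v$ contributes $\frac a2\theta_v^2$. The component of $v_0$ has the additional term $-g\theta_{v_0}$.
- Each edge $(u,v)$ contributes $\frac\alpha2t^2$, where $t=(\theta_u-\theta_v)/2$. Edges of the path have the additional term $\psi(t)$.
- The remaining components have zero features.

All curvatures are $1$-Lipschitz and lie in $[\alpha,13an^2]\subset[\alpha,1]$. The Hessian of the quadratic part of $NF$ lies between $aI$ and $3aI$, and the path adds at most $\ell I$. Hence $\mu I\preceq\nabla^2F\preceq LI$.

**The optimum.** Consider the point with $\theta_{v_j}=2\ell(n-j)$ and all other coordinates zero. Every $\psi$ term vanishes there. Using $\sum_{j\le n}j^2\le n^3/2$, we get
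$$NF(\theta^*)\le3a\ell^2n^3-2g\ell n=-n\ell^3/4.\tag{8}$$
Since $\psi'(2\ell)=2g$, convexity gives $2gt-\psi(t)\le\ell^3$ for all $t$. Telescoping along the first $j$ edges of the path, we obtain
$$NF(\theta)\ge\tfrac a2\|\theta\|^2-g\,\theta_{v_j}-j\ell^3\qquad(0\le j\le n).\tag{9}$$

Apply (9) at $\theta^*$, with $j$ chosen so that $|\theta^*_{v_j}|\le\|\theta^*\|/\sqrt n$. As $F(\theta^*)\le0$, this gives
$$\|\theta^*\|\le\frac{2g}{a\sqrt n}+\sqrt{\frac{2n\ell^3}{a}}<11\,\ell n^{3/2}.$$
Let $\Theta$ be the ball of radius $11\ell n^{3/2}$ about $0$. It does not depend on the path, and its diameter is $264an^{7/2}\le b$. The problem is therefore admissible.

Let $m=\lfloor n/9\rfloor$. If $\hat\theta_{v_m}\le\ell$, then (9) gives $NF(\hat\theta)\ge-(m+\frac14)\ell^3\ge-n\ell^3/8$. By (8) and $F(0)=0$,
$$\hat\theta_{v_m}\le\ell\quad\Longrightarrow\quad\delta(\hat\theta)\ge\tfrac12\delta(0).\tag{10}$$

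**Progress along the path.** Count the output as one more snapshot, and put $P=K+1+S/N\le n$. Call a vertex *high* at $\theta$ if $|\theta_v|>\ell$. A point of $\Theta$ has at most $121n^3$ high vertices, and so at most $484n^3$ edges with a high endpoint.

A query *touches* an edge if it returns that edge's component and one of the endpoints is high. An edge that is returned but not touched has $t\le\ell$, so its answer is the same whether or not it lies on the path. Let $J$ be the largest $k$ such that $(v_{k-1},v_k)$ has been touched so far, with $J=0$ initially.

We first exclude long jumps of $J$. Fix $j<n$. Run the method, with the same seed and the same sequence of sampled indices, on the function in which only the first $j$ path edges carry $\psi$. Let $E_j$ be the set of edges touched in this run. Each index is drawn after its query point is chosen, so $\mathbf E|E_j|\le484n^3P\le484n^4$.

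The set $E_j$ depends on the path only through $v_0,\dots,v_j$. It therefore contains a path edge of number at least $j+r$ with probability at most $484n^42^{-r}$. The two runs make the same queries up to and including the first one that raises $J$ above $j$. A union bound over $j$ shows that, with probability at least $3/4$, no query raises $J$ by $r$ or more.

We next count the queries that raise $J$ by a positive amount less than $r$. A sample can do so only if its index is one of the next $r$ path edges. Given the path and the past, this has probability at most $r/N$. The expected number of such queries is thus at most $K+1+Sr/N\le rP$. With probability at least $3/4$, there are at most $4rP$ of them.

With probability at least $1/2$ both events hold, and then $J\le4r^2P<m$ at the end, provided $C$ is large. In that case $v_m$ is not high at the output, and (10) applies. Averaging over the path gives one fixed path for which the conclusion holds with probability at least $1/2$. ∎

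### A.4 Proof of Corollary 4

Let $C_0$ be the constant of Proposition 3. Fix a universal integer $n\ge C_0$ with $n/(C_0\log^2n)\ge6$. Put
$$c_1=\frac1{4C_0n^{7/2}},\qquad N=\Big\lceil\frac{c_1\min\{b,1\}}{\mu}\Big\rceil.$$
If the constant of the corollary is large enough, then $N\ge C_0n^6$ and $\alpha\le N\mu$. It follows that $a\le2N\mu\le4c_1\min\{b,1\}$ and $C_0an^2\le NL$. Proposition 3 therefore applies, and six passes leave an expected error of at least $\frac14\delta(0)$ on some problem.

If $T\le N/5$, five consecutive epochs would use at most six passes and leave at most $(3/4)^5\delta(0)<\frac14\delta(0)$. Hence $T>N/5$. ∎

### A.5 Proof of Proposition 5

We use the accelerated proximal point method (Güler, 1992). As in Monteiro and Svaiter (2013) and Kovalev and Gasnikov (2022), the gain comes from its steps being short on average.

The subproblems are solved with the following result of Xiao and Zhang (2014). Consider an average of convex $L'$-smooth functions plus a known closed convex function, and suppose that the sum is $\lambda$-strongly convex. Then one epoch of Prox-SVRG reduces the expected gap by a constant factor. The epoch uses one snapshot and $O(1+L'/\lambda)$ uniform samples, all at feasible points.

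Initially $\delta\le b^2$. Given $u_0\in\Theta$ with $\delta(u_0)\le\nu b^2$, where $\epsilon\le\nu\le1$, it suffices to halve this bound in $\tilde O(n)$ passes.

**The metric.** Put
$$M=\frac\alpha N\sum_ix_ix_i^\top+\max\{\nu,\mu\}\,I.$$
Then $\max\{\nu,\mu\}I\preceq M\preceq2I$, and
$$\|u_0-\theta^*\|_M^2\le4\nu b^2,\qquad x_i^\top M^{-1}x_i\le\min\{N/\alpha,1/\mu\}\le2N/a.$$

**The outer loop.** Let $\tau_k=n+k/2$ and $w_0=u_0$. For $k=1,\dots,4n$, set
$$y_k=\Big(1-\frac1{\tau_k}\Big)u_{k-1}+\frac{w_{k-1}}{\tau_k},\qquad P_k=F+\frac{n^2}2\|\cdot-y_k\|_M^2.$$
Let $p_k$ minimize $P_k$ on $\Theta$. We find $u_k\in\Theta$ with $P_k(u_k)\le P_k(p_k)+\zeta$, and put $w_k=w_{k-1}+\tau_k(u_k-y_k)$. Here $\zeta=b^2(\epsilon\mu/(Cn))^C$ for a large $C$.

Strong convexity gives $\|u_k-p_k\|_M\le\sqrt{2\zeta}/n$. The $M$-diameter of $\Theta$ is at most $2\sqrt2\,b$. Hence, for every $u\in\Theta$,
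$$P_k(u_k)+\tfrac{n^2}2\|u-u_k\|_M^2\le P_k(u)+\zeta',\qquad\zeta'=\zeta+4bn\sqrt\zeta.$$
Take $u=(1-1/\tau_k)u_{k-1}+\theta^*/\tau_k$ and multiply by $\tau_k^2$. Using convexity and $\tau_k^2-\tau_k\le\tau_{k-1}^2$, we obtain
$$\mathcal E_k+\tfrac12n^2\tau_k^2\|u_k-y_k\|_M^2\le\mathcal E_{k-1}+\tau_k^2\zeta',\qquad \mathcal E_k=\tau_k^2\,\delta(u_k)+\tfrac{n^2}2\|w_k-\theta^*\|_M^2.$$
We have $\mathcal E_0\le3n^2\nu b^2$, and the error terms sum to at most $n^2\nu b^2$. Therefore
$$\delta(u_{4n})\le\tfrac49\nu b^2,\qquad\sum_k\|u_k-y_k\|^2\le\frac{8b^2}{n^2},\qquad\sum_k\|u_k-y_k\|\le\frac{6b}{\sqrt n}.\tag{11}$$

**The subproblems.** For a trial radius $s$, let $\Theta_s=\{\theta\in\Theta:\|\theta-y_k\|\le s\}$. If this set is empty, we double $s$. Otherwise we take a snapshot at any $\theta'\in\Theta_s$ and set $h_i=(\varphi_i''(x_i^\top\theta')-2s)_+$.

On $x_i^\top\Theta_s$, the function $\varphi_i(t)-h_it^2/2$ has curvature in $[0,\min\{1,4s\}]$. We extend it affinely outside that interval. The resulting components are convex and $(2N\min\{1,4s\}/a)$-smooth in the $M$-norm. The rest of $P_k$, together with the constraint $\Theta_s$, is known and $n^2$-strongly convex in that norm. By Markov's inequality, Prox-SVRG in the $M$-norm reaches gap $\zeta$ on $\Theta_s$, except with probability $\zeta/b^2$, in
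$$\tilde O\Big(1+\frac{\min\{1,s\}}{an^2}\Big)\ \text{ passes}.\tag{12}$$

Start from $s_0=b/n^{3/2}$, and double $s$ until the output lies within $s/2$ of $y_k$. A successful call returns a point within $s_0/4$ of the minimizer on $\Theta_s$. At acceptance, that minimizer lies strictly inside the ball, so it equals $p_k$. Acceptance also occurs as soon as $s\ge4\|p_k-y_k\|$. The final radius is thus at most $8\|u_k-y_k\|+2s_0$.

The recursion leading to (11) also applies with $p_k$ in place of $u_k$ at the current step. Hence, before any call fails, all radii are $O(b)$ and all initial gaps are $O(n^2b^2)$, which justifies the logarithms in (12). Summing (12) over the doublings and over $k$, and using (11), one halving costs
$$\tilde O\Big(n+\frac{\min\{n,\ b/\sqrt n\}}{an^2}\Big)=\tilde O(n)\ \text{ passes},$$
by the definition of $n$.

There are $O(\log(2/\epsilon))$ halvings, and $O(n\log(2n)\log(2/\epsilon))$ calls up to the first failure. By the choice of $\zeta$, all calls succeed with probability at least $9/10$. The method stops if it exceeds the budget computed above. ∎
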